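# A Short Proof That DNF Have Threshold Degree $O(n^{1/3}\log s)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Klivans and Servedio that every $s$-term DNF on $n$ variables is the sign of a polynomial of degree $O(n^{1/3}\log s)$. The proof uses no decision trees, tree rank or decision lists, and it never decomposes the formula. We take a polynomial that never has the wrong sign and has as few zeros as possible, and use one random subcube to show that it has no zeros. Changing one univariate polynomial in the argument gives the bound $O(n^{1/3}\log^{2/3}s)$.

## 1 Introduction

### 1.1 Polynomial Threshold Functions and Learning DNF

The *threshold degree* of $f:\{0,1\}^n\to\{-1,1\}$ is the least degree of a polynomial $P$ with $f(x)P(x)>0$ for all $x$. Linear programming learns functions of threshold degree $d$ in time $n^{O(d)}$, so an upper bound on this quantity is also a learning algorithm.

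Minsky and Papert [14] found a read-once DNF of threshold degree $\Omega(n^{1/3})$. For polynomial-size DNF, upper bounds of $\tilde O(\sqrt n)$ are implicit in the work of Bshouty [5] and of Tarui and Tsukiji [17]. Klivans and Servedio [12] determined the right exponent by proving an upper bound of $O(n^{1/3}\log s)$ for $s$-term DNF. Razborov and Sherstov [15] later showed that replacing monomials by other fixed features cannot lower the exponent $1/3$ in the resulting learning algorithm.

### 1.2 The Known Proof

The proof in [12] has four steps.

1. A sum of powers of Chebyshev polynomials represents any DNF whose terms are short.
2. A recursion adapted from [5] turns a general DNF into a decision tree with short-term DNF at its leaves. The rank of the tree is bounded by a two-parameter recurrence, an analysis credited there to Lokam.
3. A lemma of Blum [3] turns the tree into a decision list.
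4. The polynomials at the outputs of the list are normalized and added, using a rapidly growing sequence of weights.

The later accounts that we know of, such as [9, 11], follow the same route.

### 1.3 A New Approach: Minimizing the Number of Zeros

Steps 2–4 are needed in order to handle all inputs at once. We will only ever need to make progress on one input.

Suppose that $P$ has the sign of $f$ wherever it is nonzero, and let $X$ be its set of zeros. A small perturbation of $P$ does no harm outside $X$. So we can remove a zero if we can represent $f$ on *some* nonempty intersection of $X$ with a subcube of low codimension. To find such a subcube, we draw random literals and make each one false whenever $X$ still permits it. A union bound shows that the Chebyshev sum of Step 1 works on the points that remain, however long the terms are.

Several ingredients come from earlier work. The Chebyshev sum is that of Klivans and Servedio. The fact that long terms are easy to falsify also drives Bshouty's decomposition. Polynomials that may vanish but never have the wrong sign were studied by Aspnes, Beigel, Furst and Rudich [2]. Making progress on an arbitrary set of remaining points is the principle of Rivest's algorithm for decision lists [16]. In a similar spirit, Diakonikolas, Kane and Ren [8] learn disjunctions agnostically by working on parts of the domain where low degree suffices. Our contribution is to replace Steps 2–4 by an extremal choice of $P$ and a random subcube adapted to its zeros.

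### 1.4 Our Results

We prove the main theorem of [12] with an explicit constant.

**Theorem 1** *The threshold degree of an $s$-term DNF on $n$ variables is at most $2\lceil n^{1/3}\rceil\lceil\log 2s\rceil$.*

The proof is in Section 3. In Section 5 we run it with a different univariate polynomial.

**Theorem 2** *The threshold degree of an $s$-term DNF on $n$ variables is at most $10\,n^{1/3}\lceil\log 2s\rceil^{2/3}$.*

Thus the bound $O(n^{1/3}\log^{2/3}n)$, proved in [12] for read-once DNF, holds for all DNF of polynomial size. This saving comes from known ideas on approximating AND with small error, and is independent of our simplification.

## 2 Preliminaries

### 2.1 DNF and Polynomials

Throughout, $n,s\ge1$, logarithms are to base 2, and polynomials have rational coefficients. We identify the $2n$ *literals* with the polynomials $x_i$ and $1-x_i$. A conjunction of $r$ literals is their product, a 0/1-valued polynomial of degree at most $r$. The empty conjunction is $1$.

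An *$s$-term DNF* $f$ is a disjunction of at most $s$ conjunctions, called *terms*, none of which repeats a literal. We put $f(x)=1$ if $x$ satisfies some term and $f(x)=-1$ otherwise. For a term $T$, let

$$z_T(x)=\sum_{\ell\in T}(1-\ell(x))$$

be the number of its literals that are false at $x$. This polynomial has degree at most 1, and $x$ satisfies $T$ exactly when $z_T(x)=0$.

### 2.2 Chebyshev Polynomials

The Chebyshev polynomial $C_k$ has degree $k$ and integer coefficients, and satisfies $C_k(\cos\theta)=\cos k\theta$ and $C_k(\cosh u)=\cosh ku$. Comparing Taylor series gives $\cosh ku-1\ge k^2(\cosh u-1)$. Hence

$$|C_k(y)|\le1\ \text{ for }|y|\le 1,\qquad C_k(1+\delta)\ge1+k^2\delta\ \text{ for }\delta\ge0.\tag{1}$$

### 2.3 Learning Theory Background

The following standard fact is used only in the two corollaries on learning.

**Fact 3 ([4, 13])** *Functions on $\{0,1\}^n$ of threshold degree at most $d$, where $d\ge1$, can be learned exactly from equivalence queries in time $n^{O(d)}$. They can be PAC learned in time $n^{O(d)}\cdot\mathrm{poly}(1/\epsilon,\log(1/\delta))$.*

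One applies the halfspace learners of [4, 13] with one coordinate for each monomial of degree at most $d$.

## 3 Representing DNF by Polynomial Threshold Functions

Fix an $s$-term DNF $f$ on $n$ variables and put $m=\lceil\log 2s\rceil$. Let $k$ be a positive integer, to be chosen in Section 3.3.

### 3.1 A Random Subcube

**Lemma 4** *For every nonempty $X\subseteq\{0,1\}^n$ there is a conjunction $A$ of at most $km$ literals such that*

- *the set $Y=\{x\in X: A(x)=1\}$ is nonempty, and*
- *every term $T$ of $f$ that is satisfied somewhere on $Y$ has $z_T\le 2n/k$ everywhere on $Y$.*

**Proof:** Start with $Y=X$ and repeat the following $km$ times. Draw one of the $2n$ literals uniformly at random. If it is false at some point of $Y$, keep only the points of $Y$ at which it is false. Otherwise do nothing. The final $Y$ is nonempty, and it is cut out of $X$ by a conjunction of at most $km$ literals.

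Call a term $T$ *bad* if the current $Y$ has a point with $z_T=0$ and a point with $z_T>2n/k$. Since $Y$ only shrinks, a term that is not bad never becomes bad. If $T$ is bad at the start of a round, then more than $2n/k$ of its literals are false somewhere on $Y$. With probability at least $1/k$ we draw one of them, after which $T$ is false throughout $Y$ and is no longer bad. So $T$ is bad at the end with probability at most

$$(1-1/k)^{km}\le e^{-m}<1/s.$$

By the union bound, some outcome leaves no term bad. ■

### 3.2 Removing the Zeros

**Lemma 5** *Let $p$ be a univariate polynomial with*

$$p(0)\ge2s\qquad\text{and}\qquad|p(z)|\le1\ \text{ for all integers }1\le z\le 2n/k.\tag{2}$$

*Then $f$ has threshold degree at most $D=km+\deg p$.*

**Proof:** Among the polynomials $P$ of degree at most $D$ with $fP\ge0$ on $\{0,1\}^n$, choose one with the fewest zeros in $\{0,1\}^n$. (The zero polynomial is a candidate.) Let $X$ be its set of zeros. If $X$ is empty we are done. Otherwise take $A$ and $Y$ from Lemma 4, let $L$ be the set of terms of $f$ that are satisfied somewhere on $Y$, and put

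$$Q(x)=A(x)\Big(\sum_{T\in L}p(z_T(x))-s-\frac12\Big).$$

Then $Q$ has degree at most $D$ and vanishes on $X\setminus Y$.

Let $x\in Y$. By Lemma 4 and (2), each summand $p(z_T(x))$ is at least $2s$ if $x$ satisfies $T$, and lies in $[-1,1]$ otherwise.

- If $f(x)=-1$, then $x$ satisfies no term, so the sum over $L$ is at most $s$.
- If $f(x)=1$, then $x$ satisfies some term, which therefore lies in $L$. The sum is at least $2s-(s-1)=s+1$.

Thus $fQ>0$ on $Y$. Since $fP>0$ at each of the finitely many points outside $X$, we also have $f\cdot(P+\varepsilon Q)>0$ at those points for a small enough rational $\varepsilon>0$. On $X$ we have $P+\varepsilon Q=\varepsilon Q$. So $P+\varepsilon Q$ is a candidate whose set of zeros is $X\setminus Y$, contradicting the choice of $P$. ■

### 3.3 The Degree Bound

**Theorem 1** *The threshold degree of an $s$-term DNF on $n$ variables is at most $2\lceil n^{1/3}\rceil\lceil\log 2s\rceil$.*

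**Proof:** Take $k=\lceil n^{1/3}\rceil$, so that $2n/k\le2k^2$, and let

$$p(z)=C_k\Big(1+\frac{1-z}{k^2}\Big)^m.$$

By (1) we have $p(0)\ge2^m\ge2s$, and $|p(z)|\le1$ for $1\le z\le2k^2$. Since $\deg p=km$, Lemma 5 gives threshold degree at most $2km$. ■

With Fact 3 this recovers the learning result of [12].

**Corollary 6** *Time $2^{O(n^{1/3}\log^2n)}$ suffices to learn polynomial-size DNF, either from equivalence queries or in the PAC model.*

## 4 Discussion

Of the four steps in Section 1.2, we have kept and reproved the first. The recursive tree, its rank, the recurrence and Blum's lemma are all replaced by the union bound in Lemma 4. The normalization and the sequence of weights are replaced by a single small $\varepsilon$. One could recover a decision list by starting from $P=0$ and repeating the perturbation, but the proof never has to construct or analyze one.

The saving is possible because Lemma 4 asks for little. It produces one subcube, which may contain just one point of $X$. Bshouty's procedure inspects the formula to find a frequent variable and must then follow both of its values. One of these values may eliminate no long term, and rank is the device that accounts for such branches. Our procedure does not branch, and it does not inspect the formula. A literal that cannot be made false on $Y$ contributes nothing to any $z_T$ on $Y$, so it can be ignored.

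Random restrictions are of course a standard tool in learning (see [7] for a recent example). They usually simplify a formula on most subcubes and leave some exceptions. That would not suffice here, since $X$ might lie entirely within the exceptions. This is why we let $X$ decide which literals are fixed.

## 5 A Sharper Bound for All DNF

Condition (2) constrains $p$ only at integers, whereas the polynomial of Section 3.3 is bounded on a whole interval. It is known that this slack can be exploited. The AND of $t$ bits can be approximated to error $1/s$ in degree $O(\sqrt{t\log s})$; see Kahn, Linial and Samorodnitsky [10] and Buhrman, Cleve, de Wolf and Zalka [6]. Alman, Chan and Williams [1] used a similar saving for polynomial threshold functions. Inserting the approximation of [6] into the argument of [12] would also give Theorem 2, up to the constant.

To remain self-contained we write down a suitable $p$, using the familiar device of placing roots at the first few integers.

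**Theorem 2** *The threshold degree of an $s$-term DNF on $n$ variables is at most $10\,n^{1/3}\lceil\log 2s\rceil^{2/3}$.*

**Proof:** Again let $m=\lceil\log2s\rceil$. Every function on $\{0,1\}^n$ is a polynomial of degree at most $n$, so we may assume $m\le n$. Take $k=\lceil(n/m)^{1/3}\rceil$. Then $k\le2(n/m)^{1/3}$ and $2n/k\le2k^2m$. Define

$$F(z)=\frac{m}{8z}\left(1-C_{4k}\Big(1-\frac{z}{k^2m}\Big)\right),\qquad p(z)=F(z)^m\prod_{j=1}^m\Big(1-\frac zj\Big).$$

(Up to scaling and a change of variable, $F$ is the Fejér kernel.) Letting $\theta\to0$ in $C_{4k}(\cos\theta)=\cos4k\theta$ shows that $C_{4k}(1)=1$ and $C_{4k}'(1)=16k^2$. So $F$ is a polynomial of degree $4k-1$ with $F(0)=2$. Hence $\deg p=4km$ and $p(0)=2^m\ge2s$.

The polynomial $p$ vanishes at $1,\dots,m$. For $m<z\le2k^2m$, (1) gives $0\le F(z)\le m/(4z)$, and we have $|1-z/j|\le z/j$ for each $j\le m$. Since $m!\ge(m/e)^m$,

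$$|p(z)|\le\Big(\frac m{4z}\Big)^m\frac{z^m}{m!}\le\Big(\frac e4\Big)^m<1.$$

Thus (2) holds, and Lemma 5 gives threshold degree at most $5km\le10\,n^{1/3}m^{2/3}$. ■

Fact 3 now gives the following.

**Corollary 7** *Time $2^{O(n^{1/3}\log^{5/3}n)}$ suffices to learn polynomial-size DNF, either from equivalence queries or in the PAC model.*

**Remark:** No bound $O(n^{1/3}\log^cs)$ with $c<2/3$ holds for all $n$ and $s$. Parity has a DNF with $2^{n-1}$ terms and has threshold degree $n$ [14].

## 6 Future Work

For polynomial-size DNF, a factor of $\log^{2/3}n$ separates Theorem 2 from the lower bound of Minsky and Papert. Our proof depends on $s$ in two places: the union bound in Lemma 4, and the requirement in Lemma 5 that one satisfied term outweigh all the others. Since it is enough to remove a single zero, can a more careful choice of $Y$ reduce these costs?
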